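\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bq}{\mathbf{q}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\title{One-Bit Quantization under Mirror Descent:\\ When It Is Lossless and How Much It Can Lose}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Akhtiamov, Ghane and Hassibi showed that replacing the hidden weights of a Random Features model by their signs leaves the asymptotic test error unchanged, whichever smooth mirror is used to train the last layer. Their labels come from a random teacher. We determine how far this conclusion extends to fixed targets, for one hidden layer in the same proportional regime. We compute the limiting test error on linear targets for a general weight distribution and a general smooth separable mirror. Quantization is lossless for every target if and only if the mirror is quadratic. It is lossless for every mirror if and only if the target has no large coordinate. Otherwise the loss can be total: for any number of bits, there is a setting in which the full-precision model learns one input coordinate almost perfectly and the quantized model does worse than predicting zero. For wide one-bit models we find the exact range of the ratio of the two errors. Its lower end shows that, with a suitable mirror, one bit can also be exponentially better than full precision.
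\end{abstract}

\section{Introduction}

Storing each weight of a network in a single bit saves memory and speeds up inference, so it is useful to know when this costs no accuracy. Akhtiamov, Ghane and Hassibi \cite{AGH} gave a clean answer for Random Features models whose sample size, input dimension and widths grow proportionally. They found that Gaussian hidden weights and their signs lead to the same test error. A distinctive feature of their theorem is that the last layer may be trained by mirror descent with a general smooth mirror, and not only by gradient descent.

The labels in \cite{AGH} are produced by the network itself, through a random Gaussian last layer. Such a teacher spreads its weight evenly over the input coordinates. A user who compresses a model has a fixed task, in which a few inputs may matter much more than the others. We ask whether the theorem survives for such tasks and, if not, by how much it can fail. There are three contributions.

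\begin{enumerate}
\item \textbf{Precise test error beyond Gaussian Universality.} For one nonlinear hidden layer and a linear target, the test error converges to a limit given by a convex program over one random variable. The limit depends on the law of the weights beyond its variance (Theorem \ref{thm:formula}).
\item \textbf{Exact conditions for lossless quantization.} Gradient descent is the only mirror descent in our class for which quantization is lossless on all targets. Targets without large coordinates are the only ones on which it is lossless for all mirrors (Theorem \ref{thm:iff}).
\item \textbf{Sharp bounds on the effect of one bit.} In the wide limit we find every possible value of the ratio between the one-bit and full-precision errors (Theorem \ref{thm:range}). The worst case does not improve with the number of bits, and it amounts to a complete failure to learn (Corollary \ref{cor:total}).
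\end{enumerate}

Section \ref{sec:prelim} sets up the model and Section \ref{sec:related} discusses earlier work. Section \ref{sec:main} states the results, Section \ref{sec:approach} explains the method, and Section \ref{sec:example} evaluates the formulas in an example. The appendices contain the proofs.

\section{Preliminaries}\label{sec:prelim}

Bold letters denote a single input, neuron or feature vector. We write $\|\cdot\|$ for Euclidean and operator norms, $\cN$ for the law $\cN(0,1)$, and $Z$ for a variable with this law. Scalar functions act on vectors entrywise.

\subsection{Problem Setting}\label{sec:setting}

\begin{itemize}
\item \textbf{Data.} The rows $\bx_1,\dots,\bx_n$ of $X\in\R^{n\times d}$ are i.i.d.\ $\cN(0,I_d/d)$. The labels are $y=X\beta$.

\item \textbf{Target.} We take $\beta=\sum_{k=0}^m b_ke_k$, where $m\ge0$ and $b\in\R^{m+1}\setminus\{0\}$ are fixed. Here $e_1,\dots,e_m$ are the first coordinate vectors, and $e_0$ is a deterministic unit vector orthogonal to them with $\|e_0\|_\infty\to0$. The target is \emph{diffuse} if $b_1=\dots=b_m=0$.

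\item \textbf{Weights and quantization.} The matrix $W\in\R^{N\times d}$ has rows $\bw_j$ and is independent of $X$. Its entries are i.i.d.\ from a symmetric subgaussian law $\nu$ of variance one. Full precision means $\nu=\cN$, and one bit means that $\nu$ is uniform on $\{\pm1\}$. Any odd entrywise quantizer with finitely many levels, normalized to unit variance, turns Gaussian weights into weights with a \emph{bounded} law $\nu$.

\item \textbf{Model.} The network is $f_a(\bx)=\frac1N\sum_{j}a_j\phi(\bw_j^\top\bx)$. The activation $\phi$ is odd and $C^4$. It may depend on $d$, and its first four derivatives are bounded uniformly in $d$. We normalize $\E\phi'(Z)=1$ and assume $\E\phi(Z)^2\to1+\sigma^2$.

\item \textbf{Scaling.} As $d\to\infty$, we have $n/d\to\alpha\in(0,\infty)$ and $n/N\to\gamma\in(0,1)$. If $\sigma=0$ we require $\alpha<1$.

\item \textbf{Performance metric.} The test error of the trained last layer $\hat a$ is
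\[
\mathcal R=d\,\E_{\bx}\bigl(f_{\hat a}(\bx)-\beta^\top\bx\bigr)^2 .
\]
Thus the zero predictor has error $\|b\|^2$.
\end{itemize}

A fixed nonlinear activation, such as a multiple of $\tanh$, has $\sigma>0$. In \cite{AGH} an activation $\phi_0$ is applied to preactivations of order $d^{-1/2}$. When $\phi_0'(0)\ne0$, this is the case $\phi(t)\propto\sqrt d\,\phi_0(t/\sqrt d)$, which has $\sigma=0$. We scale the labels so that the entries of $\hat a$ are of order one. This is the scale on which a fixed mirror differs from its quadratic Taylor polynomial.

\subsection{Mirror Descent and Implicit Regularization}

We call $\psi:\R\to\R$ \emph{admissible} if it is even and $C^3$, $\psi''$ lies between two positive constants, and $\psi'''$ is bounded. Put $g=(\psi')^{-1}$. Admissibility is equivalent to $g$ being odd and $C^2$, with $g'$ between two positive constants and $g''$ bounded. Mirror descent with mirror $\sum_j\psi(a_j)$, started at zero with a small step size, converges to
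\begin{equation}\label{eq:interp}
\hat a=\arg\min\Bigl\{\sum_j\psi(a_j):\ f_a(\bx_i)=y_i\text{ for all }i\Bigr\},
\end{equation}
see \cite{GLSS,AH}. As in \cite{AGH}, we study this limit. Gradient descent corresponds to a quadratic $\psi$.

\subsection{A Scalar Program}

Define $\omega>0$ and $\rho\in(0,1)$ by
\begin{equation}\label{eq:omega}
\alpha=\sigma^2\omega+\frac{\omega}{1+\omega},\qquad \rho=\frac{\omega}{1+\omega}.
\end{equation}
The number $\omega$ is an effective signal-to-noise ratio. It equals $\alpha/(1-\alpha)$ if $\sigma=0$, and it grows like $\alpha/\sigma^2$ if $\sigma>0$.

Let $\xi_0\sim\cN$, $\xi_1,\dots,\xi_m\sim\nu$, $G\sim\cN(0,I_{m+1})$ and $Z$ be independent, and put $U=\sqrt\rho\,\xi+\sqrt{1-\rho}\,G$. For $\gamma\in[0,1)$ let $A^\star_\gamma$ solve
\begin{equation}\label{eq:program}
\min_{A\in L^2}\ \E\psi(A)\quad\text{subject to}\quad \E[AU]=\sqrt\rho\,b,\qquad \E[AZ]\ge\sqrt\gamma\,\|A\|_{L^2}.
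\end{equation}
The feasible set is closed and convex, and it contains $\sqrt\rho\,b^\top U+cZ$ for large $c$. The objective is continuous and strongly convex, so $A^\star_\gamma$ exists and is unique. Set
\begin{equation}\label{eq:R}
R_\gamma(\nu,\psi,b)=\frac{\alpha}{\alpha-\rho^2}\,\bigl\|b-\E[A^\star_\gamma\,\xi]\bigr\|^2+\frac{\gamma}{\omega}\,\E (A^\star_\gamma)^2 .
\end{equation}

\subsection{Two Tools from the Literature}

\begin{fact}[{\cite[Theorem 2.2]{Cha}}]\label{fact:clt}
Let $\bw\sim\cN(0,I_d)$, and let $F\in C^2$ satisfy $\|\nabla F\|\le L_1$ and $\|\nabla^2F\|\le L_2$. Then $F(\bw)$ is within total variation distance $2\sqrt5L_1L_2/\Var F(\bw)$ of the normal law with the same mean and variance.
\end{fact}

\begin{fact}[\cite{CT,BZ}]\label{fact:edge}
Let $\bz_1,\dots,\bz_M\in\R^n$ be i.i.d., centered and isotropic, with $n/M\to t\in(0,1)$. Suppose that $\E(u^\top\bz_1)^4\le C\|u\|^4$ and $\Var(\bz_1^\top B\bz_1)\le C\|B\|^2\rank B$ for all $u$ and $B$. Then the least eigenvalue of $\frac1M\sum_j\bz_j\bz_j^\top$ tends to $(1-\sqrt t)^2$ in probability.
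\end{fact}

Indeed, the hypotheses imply the weak tail projection property of \cite{CT}, and Theorem 1.5 there gives the lower bound in expectation. The Marchenko--Pastur law \cite{BZ} gives the upper bound in probability. The least eigenvalue is bounded in $L^2$, so the two bounds yield convergence in probability.

\section{Related Works}\label{sec:related}

The test error of Random Features with Gaussian or spherical weights is known in the proportional regime for ridge regression \cite{MM} and for general convex penalties \cite{HL,BPOD}. Gaussian Universality results \cite{HL,MS} replace the features by Gaussian vectors with the same covariance. The paper \cite{AGH} treats one-bit weights, any depth and general mirrors, for a random teacher. Its answer depends on the weights only through their variance.

The closest precedent for our non-universality is the work of Mai and Liao \cite{ML} on ridge-regularized classification of linear factor mixtures. They show that a few non-Gaussian factors of the \emph{data} affect performance, and that the square loss is immune. Their equations contain the same defect in Stein's identity that drives our formula. More general descriptions of empirical risk minimization with non-Gaussian data appear in \cite{YLTL,ZLTL}. In our problem the data are Gaussian and the non-Gaussian samples are the \emph{neurons}, in an unregularized dual problem. The test error is a functional of the primal solution, so it needs a separate analysis.

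We borrow three further ideas. Viewing neurons as the samples of a dual problem follows \cite{CMM}. Our expansion for removing one neuron is the leave-one-out method of \cite{EK}. Finally, the convex hull of random sign vectors is known to be governed by the intersection of a cube and a ball, whereas for Gaussian vectors only the ball appears \cite{GH,LPRT}. This geometry suggests the $\ell_1$-like mirror in our worst-case example. We are not aware of earlier versions of formula \eqref{eq:R} or of Theorems \ref{thm:iff} and \ref{thm:range}.

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:formula}
In the setting of Section \ref{sec:setting}, for every admissible $\psi$, the test error of \eqref{eq:interp} satisfies
\[
\mathcal R\to R_\gamma(\nu,\psi,b)\quad\text{in probability.}
\]
Moreover, $R_\gamma(\nu,\psi,b)=R_0(\nu,\psi,b)+O(\sqrt\gamma)$ as $\gamma\to0$.
\end{theorem}

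Thus $R_0$ describes networks whose width is a large constant times $n$. Fix $\alpha$ and $\sigma$. We say that $\nu$ is \emph{lossless for} $(\psi,b)$ if $R_\gamma(\nu,\psi,b)=R_\gamma(\cN,\psi,b)$ for all $\gamma\in(0,1)$.

\begin{theorem}\label{thm:iff}
\begin{enumerate}
\item[(a)] Let $\nu\ne\cN$ and let $\psi$ be admissible. Then $\nu$ is lossless for $(\psi,b)$ for every target $b$ if and only if $\psi$ is quadratic.
\item[(b)] Let $\nu$ be bounded and let $b$ be a target. Then $\nu$ is lossless for $(\psi,b)$ for every admissible $\psi$ if and only if $b$ is diffuse.
\end{enumerate}
In both parts, the counterexamples apply to all sufficiently small $\gamma$.
\end{theorem}

We next measure the effect. Put
\[
\Omega=\sqrt\omega\,e^{\omega/2}\int_0^{\sqrt\omega}e^{-s^2/2}\,ds\ >\ \omega,
\qquad \psi_\lambda(a)=\frac{a^2}{2}+\sqrt{1+\lambda^2a^2}.
\]
The mirror $\psi_\lambda$ is a smoothed elastic net, and it is admissible for every $\lambda>0$.

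\begin{theorem}\label{thm:range}
The wide full-precision error does not depend on the mirror:
\[
R_0(\cN,\psi,b)=\frac{\alpha}{\alpha-\rho^2}\,\frac{\|b\|^2}{(1+\omega)^2}.
\]
Let $Q=R_0(\nu,\psi,b)/R_0(\cN,\psi,b)$.
\begin{enumerate}
\item[(a)] Always $Q<(1+\omega)^2$. If $\nu$ is bounded, $\beta=e_1$ and $\psi=\psi_\lambda$, then $Q\to(1+\omega)^2$ as $\lambda\to\infty$.
\item[(b)] For one-bit weights, the values of $Q$ over all admissible mirrors and all targets form exactly the open interval
\[
\Bigl(\frac{1+\omega}{1+\Omega}\Bigr)^2<Q<(1+\omega)^2 .
\]
All of these values occur for the single target $\beta=e_1$.
\item[(c)] Take one-bit weights, $\beta=e_1$ and a non-quadratic admissible $\psi$. Then $Q>1$ if $\psi''$ is non-increasing on $[0,\infty)$, and $Q<1$ if it is non-decreasing there.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:total}
Fix the activation, a bounded law $\nu$ and $\varepsilon>0$, and let $\beta=e_1$. There are constants $\alpha$, $\lambda$ and $\gamma>0$ such that, with the mirror $\psi_\lambda$, the limiting test error is below $\varepsilon$ at full precision and above $1$ with weights from $\nu$. If $\sigma=0$, the second error can also be made larger than $1/\varepsilon$.
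\end{corollary}

\begin{remark}
These results do not contradict \cite{AGH}, whose random teacher has no large coordinates. They show that the assumption on the teacher cannot be dropped for any non-quadratic admissible mirror.
\end{remark}

\begin{remark}
The lower endpoint in Theorem \ref{thm:range}(b) is asymptotic to $\frac2\pi\omega e^{-\omega}$ as $\omega\to\infty$. It is approached by mirrors that push the last-layer weights towards two values $\pm c$. For $\sigma>0$ and $\beta=e_1$, the best wide one-bit error therefore decays exponentially in $n/d$. The wide full-precision error decays like $(n/d)^{-2}$ for every mirror.
\end{remark}

\begin{remark}
Applying a uniformly random rotation to the inputs preserves their law and makes any target diffuse with high probability. By Theorem \ref{thm:formula} with $m=0$, this makes quantization lossless for every admissible mirror. Random rotations are also used in practical quantizers such as QuIP \cite{QuIP}.
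\end{remark}

\section{Our Approach and Contributions}\label{sec:approach}

By duality, $\hat a_j=g(\hat v^\top\phi(X\bw_j))$ for some $\hat v\in\R^n$. So the trained weight of a neuron is a function of one scalar score. If $\beta_1$ is of order one, this score contains a term proportional to the single weight $W_{j1}$, and no central limit theorem removes that term.

The network learns $\beta_1$ through the correlation $\frac1N\sum_j\hat a_jW_{j1}$. A sparsity-promoting mirror keeps only the neurons with the largest scores. With Gaussian weights, these neurons also have large $|W_{j1}|$. With bounded weights they cannot, so they are selected mostly for accidental correlations with the training set.

The proof has to show that the first $m$ weights of a neuron are the only non-Gaussian part of its score. It also has to recover the test error, which is not a function of the scores. For the second task we split each neuron into its linear regression on the training features and a residual, and we track the residuals through the leave-one-out expansion. The resulting equations are the optimality conditions of \eqref{eq:program}, which settles uniqueness and makes it possible to optimize over all mirrors.

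\section{A Worked Example}\label{sec:example}

The numbers below are evaluations of the formulas, not simulations. Take $\sigma=0$, $n=3d/4$ and $\beta=e_1$ in the wide limit. Then $\omega=3$ and $\Omega\approx8.92$, and the zero predictor has error $1$.

\begin{center}
\begin{tabular}{lcc}
\hline
Mirror & Full precision & One bit\\
\hline
$g$ tending to a multiple of $\sign$ & $0.25$ & $\approx0.041$\\
quadratic & $0.25$ & $0.25$\\
$g$ tending to $u^3$ (the $\ell_{4/3}$ mirror) & $0.25$ & $0.64$\\
$\psi_\lambda$ with $\lambda\to\infty$ & $0.25$ & $4$\\
\hline
\end{tabular}
\end{center}

The first and last rows are the endpoints in Theorem \ref{thm:range}(b). The third follows from \eqref{eq:R0} and \eqref{eq:J1} below, where $J_1=\omega(\omega+3)/(3\omega+3)=3/2$.

\section{Conclusion and Future Works}

For fixed targets, lossless quantization depends on the optimizer. It holds for gradient descent and for diffuse targets, and neither condition can be relaxed uniformly. Our results cover one hidden layer, isotropic Gaussian inputs and noiseless linear targets. We do not determine the range of the error ratio at a given $\gamma>0$. We also leave deeper networks open. We expect an additional random layer to act like a random rotation and remove the effect, but we have not proved this.

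\appendix

\section{Scheme of the Proofs}

Appendix \ref{app:neuron} describes the features of one random neuron when $X$ is fixed. Appendix \ref{app:loo} compares the trained model with models that lack one sample, one input coordinate or one neuron. Appendix \ref{app:formula} proves Theorem \ref{thm:formula}. Appendix \ref{app:scalar} derives the other results from the scalar program and can be read independently.

The constants $c,C>0$ do not depend on $d$, and ``w.h.p.'' means with probability tending to one. For a polynomially large family of variables $Y_\iota$, we write $Y_\iota\prec t$, or $Y_\iota=O_\prec(t)$, if $\max_\iota|Y_\iota|\le d^\varepsilon t$ w.h.p.\ for every $\varepsilon>0$. By a union bound, a family with uniformly bounded moments of each order is $\prec1$. We often apply this to a linear form in a random vector, divided by the norm of its coefficients, when the coefficients are independent of that vector.

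Put $\delta=d^{-2/5}$. A matrix $X$ with $O(d)$ rows $\bx_i\in\R^d$ is \emph{regular} if, for all $i,l,k$,
\[
\|X\|\le C,\qquad |X_{ik}|\le\delta,\qquad|\bx_i^\top\bx_l-1_{i=l}|\le\delta,\qquad \sum_iX_{ik}^4\le C/d .
\]
By standard subgaussian estimates, both $X$ and $W/\sqrt d$ are regular w.h.p. Let
\[
K=XX^\top+\sigma^2I_n,\qquad \Pi=X^\top K^{-1}X .
\]
Since $\sigma>0$ or $\alpha<1$, we have $K\succeq cI$ w.h.p. For $0\le k,l\le m$, in probability,
\begin{equation}\label{eq:MP}
\tfrac1d\Tr\Pi\to\rho,\qquad e_k^\top\Pi e_l\to\rho\,1_{k=l},\qquad e_k^\top(I-\Pi)^2e_l\to\frac{\alpha(1-\rho)^2}{\alpha-\rho^2}\,1_{k=l}.
\end{equation}
By rotation invariance it suffices to check normalized traces. If $\sigma=0$, then $\Pi$ is a projection of rank $n$ and $\rho=\alpha$. If $\sigma>0$, then $I-\Pi=\sigma^2(X^\top X+\sigma^2I)^{-1}$, and \eqref{eq:omega} is the Marchenko--Pastur equation for $\lim\frac1d\Tr\Pi$. Differentiating in $\sigma^2$ gives $\frac1d\Tr(I-\Pi)^2\to1-\rho+\sigma^2\,\partial\rho/\partial\sigma^2$, which equals the last constant in \eqref{eq:MP}.

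\section{The Features of One Neuron}\label{app:neuron}

Fix a regular $X$. Let $\bw=(w_1,\dots,w_d)$ have i.i.d.\ entries from $\nu$, and put $\bz=\phi(X\bw)$ and $\bq=(\bz,\bw)$. A \emph{score} is a variable
\[
F=u^\top\bz+\eta^\top\bw\quad\text{with }\|u\|,\|\eta\|\le C,\qquad\text{and we set}\quad\theta(F)=X^\top u+\eta .
\]
Scores are centered because $\phi$ is odd and $\nu$ is symmetric. A sequence of scores is \emph{delocalized} if $\|u\|_\infty\to0$ and $\max_{k>m}|\theta_k(F)|\to0$.

\begin{lemma}\label{lem:neuron}
\begin{enumerate}
\item[(a)] Every score has $\|F\|_{L^r}\le C_r$ for all $r$. Also $\Var(\bq^\top B\bq)\le C\|B\|^2\rank B$ for every matrix $B$.
\item[(b)] $\|\E\bz\bz^\top-K\|\to0$ and $\|\E\bz\bw^\top-X\|\to0$.
\item[(c)] For finitely many delocalized scores, the variables $F^\circ=F-\sum_{k=1}^m\theta_k(F)w_k$ are asymptotically jointly normal and independent of $(w_1,\dots,w_m)$. That is, every subsequential limit law has this form.
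\end{enumerate}
\end{lemma}

\begin{proof}
In Steps 1 and 2, each coordinate of $\bw$ may have either law $\nu$ or law $\cN$. By regularity, the Jacobian of $\bq$ has norm at most $C$, and
\begin{equation}\label{eq:derivs}
\|\partial_k^2\bq\|\le Cd^{-1/2},\qquad\|\partial_k^3\bq\|\le C\delta d^{-1/2},\qquad\|\partial_k^4\bq\|\le C\delta^2d^{-1/2}.
\end{equation}

\textbf{Step 1: Moments.} Let $\bw^{(k)}$ be $\bw$ with its $k$th entry set to zero, and let $T_k=C(1+|w_k|)^C$. Suppose that functions $H$ and $D_k\ge0$ satisfy
\[
|H(\bw)-H(\bw^{(k)})|\le T_kD_k(\bw^{(k)}),\qquad D_k(\bw^{(k)})\le T_kD_k(\bw).
\]
Since $T_k$ is independent of $\bw^{(k)}$, the Efron--Stein inequality gives
\begin{equation}\label{eq:ES}
\Var H\le\sum_k\E T_k^2\;\E D_k(\bw^{(k)})^2\le C'\sum_k\E D_k(\bw)^2 .
\end{equation}

Let $F$ be any centered function with $\|\nabla F\|\le C$ and $|\partial_k^2F|\le Cd^{-1/2}$. For an integer $r\ge1$, the hypotheses hold with
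\[
H=F^r,\qquad D_k=(1+|F|)^{r-1}\bigl(|\partial_kF|+d^{-1/2}\bigr).
\]
Hence $\Var F^r\le C_r\E(1+|F|)^{2r-2}$, and induction on $r$ bounds all moments of $F$. This covers scores. After centering, it also covers $u^\top\phi'(X\bw)$ and $u^\top\phi''(X\bw)$.

For quadratic forms, symmetrize $B$ and split it into positive and negative parts. It then suffices to treat $H=\|L\bq\|^2$ with $\|L\|\le1$. By Taylor's formula and \eqref{eq:derivs}, the hypotheses hold with
\[
D_k=|\langle L\bq,L\partial_k\bq\rangle|+\|L\partial_k\bq\|^2+d^{-1/2}(1+\|L\bq\|).
\]
The Jacobian bound gives $\sum_kD_k^2\le C(1+\|L\bq\|^2+\rank L)$. The moment bound gives $\E\|L\bq\|^2\le C\rank L$. This proves (a).

\textbf{Step 2: Comparison with Gaussian weights.} Lindeberg's replacement argument gives
\[
|\E\phi'(\bx_i^\top\bw)-1|\le C\sum_k|X_{ik}|^3+C\bigl|\|\bx_i\|-1\bigr|\le C\delta .
\]
Let $F$ be a score and $\theta=\theta(F)$. Then $\E\partial_kF=\theta_k+O(\delta)$, and $\E\partial_k^2F=0$ by symmetry. The coefficient vectors $(u_iX_{ik})_i$ and $(u_iX_{ik}^2)_i$ have norms $O(\delta)$ and $O(\delta^2)$. So Step 1 yields
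\begin{equation}\label{eq:infl}
\|\partial_kF\|_{L^8}\le|\theta_k|+C\delta,\qquad\|\partial_k^2F\|_{L^8}\le C\delta^2 .
\end{equation}

Replace the coordinates by Gaussians one at a time. The laws $\nu$ and $\cN$ share their first three moments, and
\[
|\partial_k^4e^{iF}|\le C\bigl(|\partial_kF|^4+|\partial_k^2F|^2+|\partial_kF||\partial_k^3F|+|\partial_k^4F|\bigr).
\]
On the segment from $\bw$ to $\bw^{(k)}$, the derivatives $\partial_kF$ and $\partial_k^2F$ vary by at most $C|w_k|\delta$ and $C|w_k|\delta^2$. By \eqref{eq:derivs}, \eqref{eq:infl} and H\"older's inequality, the $k$th replacement changes $\E e^{iF}$ by at most $C(\theta_k^4+\delta^4+(|\theta_k|+\delta)\delta d^{-1/2})$. Summing over $k$,
\begin{equation}\label{eq:lind}
\bigl|\E_\nu e^{iF}-\E_\cN e^{iF}\bigr|\le C\|\theta(F)\|_\infty^2+Cd^{-3/10}.
\end{equation}

\textbf{Step 3: Covariances.} Let $\tilde\bz=\bz-X\bw$ and $F=u^\top\tilde\bz$ with $\|u\|\le1$, so that $\theta(F)=0$. Apply \eqref{eq:lind} to $tF$ and use $\E F^2=2t^{-2}(1-\E\cos tF)+O(t^2)$. This gives $\E_\nu F^2-\E_\cN F^2\to0$ uniformly in $u$.

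Under $\cN$, expand $\tilde z_i$ in Hermite polynomials of $\bx_i^\top\bw/\|\bx_i\|$. Only odd degrees occur, and the coefficient of degree one is $O(\delta)$. So $\E\tilde z_i\tilde z_l=O(\delta^3)$ for $i\ne l$, while $\E\tilde z_i^2\to\sigma^2$ uniformly in $i$. Since $d\delta^3\to0$, we get $\|\E\tilde\bz\tilde\bz^\top-\sigma^2I\|\to0$ under both laws.

Taylor expansion in $w_k$, with $\E w_k=\E w_k^3=0$, gives $\E[w_kF]=\E\partial_kF+O(\delta d^{-1/2})$. Moreover, $\E\nabla F$ is $X^\top$ applied to the vector with entries $u_i(\E\phi'(\bx_i^\top\bw)-1)$. Hence $\|\E[\bw F]\|\le C\delta$, and (b) follows.

\textbf{Step 4: Normality.} If $F$ is delocalized, then $\|\theta(F^\circ)\|_\infty\to0$ and $\|\nabla^2F^\circ\|\le C\|u\|_\infty\to0$. By \eqref{eq:lind} and Fact \ref{fact:clt}, every limit law of $F^\circ$ is normal, possibly degenerate. Apply \eqref{eq:ES} to $F^\circ$ conditionally on $(w_k)_{k>m}$, and use \eqref{eq:infl}. This shows that $F^\circ$ is within $o(1)$ in $L^2$ of a function of $(w_k)_{k>m}$, which gives independence. Linear combinations of delocalized scores are delocalized, so the normality is joint.
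\end{proof}

\section{Leave-One-Out Estimates}\label{app:loo}

Let $\Phi\in\R^{N\times n}$ have rows $\bz_j=\phi(X\bw_j)$. With $\psi^*$ the convex conjugate of $\psi$, the dual of \eqref{eq:interp} is to minimize
\[
\cL(v)=\frac1N\sum_j\psi^*(\bz_j^\top v)-y^\top v,\qquad\text{where}\quad\nabla\cL(v)=\frac1N\Phi^\top g(\Phi v)-y .
\]
If $\hat v$ is a minimizer, then $\hat a=g(\Phi\hat v)$. Put $\hat\beta=W^\top\hat a/N$.

\begin{lemma}\label{lem:spec}
W.h.p., $\|W\|+\|\Phi\|\le C\sqrt N$ and $\frac1N\sum_{l\ne j}\bz_l\bz_l^\top\succeq cI$ for all $j$. On this event $\cL$ is strongly convex with a constant modulus, even with one summand removed. Moreover $\|\hat v\|\le C_0$ for a constant $C_0$, $\|\hat a\|\le C\sqrt N$, and
\begin{equation}\label{eq:risk}
\mathcal R=\|\hat\beta-\beta\|^2+\sigma^2\frac{d}{N^2}\|\hat a\|^2+o_P(1).
\end{equation}
\end{lemma}

\begin{proof}
Condition on $W$ with $\|W\|\le C\sqrt d$. The columns $\phi(W\bx_i)$ of $\Phi$ are independent and centered. By Gaussian concentration they are $C$-subgaussian in every direction, so a net argument bounds $\|\Phi\|$.

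Split the neurons into a fixed number of equal blocks, so that the complement of each block has at least $(1+c)n$ elements. Given $X$, Lemma \ref{lem:neuron}(a,b) lets us apply Fact \ref{fact:edge} to the vectors $(\E\bz\bz^\top)^{-1/2}\bz_l$ in each complement. This gives the lower bound for all $j$. The norm bounds follow from $\nabla\cL(0)=-y$.

For \eqref{eq:risk}, apply Lemma \ref{lem:neuron}(b) with $W/\sqrt d$ in place of $X$ and the standard Gaussian vector $\sqrt d\,\bx$ in place of $\bw$. Then $\sqrt d\,(f_{\hat a}(\bx)-\beta^\top\bx)$ is the score with $u=\sqrt d\,\hat a/N$ and $\eta=-\beta$.
\end{proof}

\subsection{Removing a Sample or an Input Coordinate}

A \emph{line} of $X$ is a row, or a column with index $k>m$. Given a line, let $X'$ be $X$ with that line set to zero. Consider a random vector, indexed by samples or by input coordinates, whose norm is $O(1)$ w.h.p. We call it \emph{stable} if for each line it has an approximation with three properties:
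\begin{itemize}
\item the approximation is a function of $(X',W)$;
\item it vanishes at the entry indexed by the line, if the vector has such an entry;
\item the Euclidean error is $o_P(1)$, uniformly over the lines.
\end{itemize}

\begin{lemma}\label{lem:stable}
The vectors $e_0,\dots,e_m$, $\hat v$ and $\hat\beta$ are stable. Stability is preserved by fixed linear combinations and by multiplication by $X$, $X^\top$ and $K^{-1}$. Hence a score with stable coefficients $u,\eta$ is delocalized in probability.
\end{lemma}

\begin{proof}
Let $u'$ approximate a stable $u\in\R^n$. For a row, $X^\top u'=X'^\top u'$. For a column, these two vectors differ in one entry, and that entry is $\prec d^{-1/2}$ by independence. So $X'^\top u'$ is a valid approximation of $X^\top u$. The argument for $X$ is symmetric. For $K^{-1}$, approximate $1/t$ uniformly on $[c,C]$ by polynomials whose degree grows sufficiently slowly. The vectors $e_k$ are stable because $\|e_0\|_\infty\to0$.

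Now let $\cL'$ and $\Phi'$ be built from $X'$ and the labels $X'\beta$. Let $v'$ be the minimizer of $\cL'$ on $\{\|v\|\le C_0\}$ of least norm, and put $a'=g(\Phi'v')$. Then $\langle\nabla\cL'(v'),v'-\hat v\rangle\le0$. Strong convexity of $\cL$ therefore gives
\begin{equation}\label{eq:pert}
\|\hat v-v'\|\le C\|\nabla\cL(v')-\nabla\cL'(v')\| .
\end{equation}

\emph{Row $i$.} Here $\cL'$ does not depend on $v_i$, so $v_i'=0$ and $\Phi v'=\Phi'v'$. The difference in \eqref{eq:pert} has the single nonzero entry $f_{a'}(\bx_i)-\beta^\top\bx_i$. Given $(X',W)$, this is an odd function of $\bx_i$ with Lipschitz constant at most $C\|W\|\|a'\|/N+\|\beta\|=O(1)$. It is therefore $\prec d^{-1/2}$. So $v'$ and $W^\top a'/N$ are the required approximations.

\emph{Column $k$.} By Taylor's formula,
\[
(\Phi-\Phi')_{ji}=W_{jk}X_{ik}T_{ji}+E_{ji},\qquad T_{ji}=\phi'(\bw_j^\top\bx_i'),\qquad |E_{ji}|\le CW_{jk}^2X_{ik}^2 .
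\]
Thus $\|E\|_F\prec1$. The objects $T,v',a'$ do not depend on the $k$th columns of $X$ and $W$. Hence
\[
\sum_iX_{ik}T_{ji}v_i'\prec d^{-1/2},\qquad\sum_jW_{jk}T_{ji}a_j'\prec\|a'\| .
\]
The first bound gives $\|(\Phi-\Phi')v'\|\prec1$, and so $\|a'\|\le C\sqrt N$. The second then gives $\|(\Phi-\Phi')^\top a'\|\prec\sqrt N$. The difference in \eqref{eq:pert} equals
\[
\tfrac1N\Phi^\top\bigl(g(\Phi v')-a'\bigr)+\tfrac1N(\Phi-\Phi')^\top a'-(X-X')\beta .
\]
Its norm is at most $O_\prec(d^{-1/2})+C|\beta_k|$, which is $o_P(1)$ uniformly in $k>m$. So $v'$ approximates $\hat v$, and $W^\top a'/N$ approximates $\hat\beta$. The $k$th entry of $W^\top a'/N$ is $\prec N^{-1/2}$ by independence, so we may set it to zero.
\end{proof}

\subsection{Removing a Neuron}

Split each neuron as $\bw=\bw^\parallel+\bw^\perp$, where $\bw^\parallel=X^\top K^{-1}\bz$. The interpolation constraint $\Phi^\top\hat a/N=X\beta$ gives
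\begin{equation}\label{eq:split}
\frac1N\sum_j\hat a_j\bw_j^\parallel=\Pi\beta,\qquad\text{so}\qquad\zeta:=\frac1N\sum_j\hat a_j\bw_j^\perp=\hat\beta-\Pi\beta .
\end{equation}
In particular, $\zeta$ is stable. By Lemma \ref{lem:neuron}(b), given $X$,
\begin{equation}\label{eq:perp}
\|\E\bw^\perp\bz^\top\|\to0,\qquad\|\E\bw^\perp\bw^{\perp\top}-(I-\Pi)\|\to0 .
\end{equation}

Let $H=\nabla^2\cL(\hat v)$ and $\kappa=\frac1N\Tr(KH^{-1})$. For $t\ge0$, let $P_t$ be the inverse of the map $a\mapsto\psi'(a)+ta$. Then $P_t'=1/(\psi''\circ P_t+t)$. Both $P_t(s)$ and $P_t'(s)$ are $C$-Lipschitz in $s$ and $C|s|$-Lipschitz in $t$. We write $\simeq$ for equality up to $o_P(1)$.

\begin{lemma}\label{lem:cavity}
Let $\bw$ be a fresh neuron, and let $\E_\bw$ integrate over it alone. Put $S=\hat v^\top\bz$, $A=P_\kappa(S)$ and $p=\E_\bw P_\kappa'(S)$. For every bounded $\eta\in\R^d$ that is a function of $X$,
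\begin{gather}
\tfrac1N\|\hat a\|^2\simeq\E_\bw A^2,\qquad \gamma\simeq\kappa p,\qquad \hat v^\top y\simeq\E_\bw[AS]-\kappa\E_\bw A^2,\label{eq:c1}\\
\eta^\top\Pi\beta\simeq\E_\bw[A\,\eta^\top\bw^\parallel],\qquad\eta^\top\zeta\simeq\E_\bw[A\,\eta^\top\bw^\perp],\label{eq:c2}\\
\|\zeta\|^2\simeq\E_\bw[A\,\zeta^\top\bw^\perp]+\tfrac\gamma\alpha(1-\rho)\E_\bw A^2 .\label{eq:c3}
\end{gather}
\end{lemma}

\begin{proof}
\textbf{Step 1: An approximate minimizer.} Let $v^j,H^j,\kappa^j,\zeta^j$ be the versions of $\hat v,H,\kappa,\zeta$ with neuron $j$ omitted, keeping the factor $1/N$. They do not depend on $\bw_j$. Put
\[
S_j=\bz_j^\top v^j,\qquad t_j=\tfrac1N\bz_j^\top(H^j)^{-1}\bz_j,\qquad\tilde a_j=P_{t_j}(S_j),\qquad\tilde v=v^j-\tfrac1N\tilde a_j(H^j)^{-1}\bz_j .
\]
Then $\bz_j^\top\tilde v=S_j-t_j\tilde a_j=\psi'(\tilde a_j)$. By Lemmas \ref{lem:neuron}(a) and \ref{lem:spec}, we have $t_j\le C$, $S_j\prec1$, $\tilde a_j\prec1$, and
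\[
\Delta_l:=\bz_l^\top(\tilde v-v^j)\prec N^{-1/2}\qquad(l\ne j).
\]

Expand $\nabla\cL(\tilde v)$ around $v^j$. The first-order term $H^j(\tilde v-v^j)$ cancels the contribution $\tilde a_j\bz_j/N$ of neuron $j$. What remains is $\frac1N\sum_{l\ne j}\bz_l\,O(\Delta_l^2)$, which has norm $\prec1/N$. Hence
\[
\|\hat v-\tilde v\|\prec1/N,\qquad\|\Phi(\hat v-\tilde v)\|\prec N^{-1/2}.
\]
Up to a vector of norm $\prec N^{-1/2}$, the entries of $\hat a$ are therefore $\tilde a_j$ at $j$, and $g(\bz_l^\top v^j)+g'(\bz_l^\top v^j)\Delta_l$ at $l\ne j$. It follows that, in norm,
\begin{align}
\zeta&=\zeta^j+\tfrac1N\tilde a_j(\bw_j^\perp-B_j\bz_j)+O_\prec(1/N),\label{eq:zeta}\\
H&=H^j+\tfrac1Ng'(\bz_j^\top\hat v)\bz_j\bz_j^\top+O_\prec(N^{-1/2}).\label{eq:H}
\end{align}
Here $B_j=\frac1N\sum_{l\ne j}g'(\bz_l^\top v^j)\bw_l^\perp\bz_l^\top(H^j)^{-1}$ has bounded norm and does not depend on $\bw_j$. Writing $\Lambda=(\hat v,\zeta,\kappa)$ and $\Lambda^j=(v^j,\zeta^j,\kappa^j)$, we obtain $\|\Lambda-\Lambda^j\|\prec N^{-1/2}$.

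\textbf{Step 2: Quadratic forms.} Condition on everything except $\bw_j$. By Lemma \ref{lem:neuron}, \eqref{eq:MP} and \eqref{eq:perp}, the forms $t_j$ and $\frac1N\bw_j^{\perp\top}(\bw_j^\perp-B_j\bz_j)$ have variances $O(1/N)$. Their means are $\kappa^j+o(1)$ and $\frac\gamma\alpha(1-\rho)+o_P(1)$, uniformly in $j$.

Put $A_j=P_{\kappa^j}(S_j)$. Write $\approx$ when the mean square over $j$ of the difference is $o_P(1)$. Then
\begin{gather*}
\hat a_j\approx A_j,\qquad\bz_j^\top\hat v\approx S_j-\kappa A_j,\qquad\zeta^\top\bw_j^\perp\approx\zeta^{j\top}\bw_j^\perp+\tfrac\gamma\alpha(1-\rho)A_j,\\
\tfrac1Ng'(\bz_j^\top\hat v)\,\bz_j^\top H^{-1}\bz_j\approx\kappa P'_{\kappa^j}(S_j).
\end{gather*}
The third relation uses \eqref{eq:zeta}. The fourth uses \eqref{eq:H} and the Sherman--Morrison formula.

\textbf{Step 3: Averaging.} Let $h(\bw,\Lambda)$ be $A^2$, $P_\kappa'(S)$ or $AF$, where $F$ is one of $S$, $\zeta^\top\bw^\perp$, $\eta^\top\bw^\perp$ and $\eta^\top\bw^\parallel$. We claim that
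\begin{equation}\label{eq:lln}
\frac1N\sum_jh(\bw_j,\Lambda^j)\simeq\E_\bw h(\bw,\Lambda).
\end{equation}

Restrict to regular $X$ with $K\succeq cI$. Project $\Lambda$ and all $\Lambda^j$ onto a bounded convex set, with nonnegative last coordinate, that contains them w.h.p. Set them to zero where they are undefined. Then $\E\|\Lambda-\Lambda^j\|^2\to0$. By Lemma \ref{lem:neuron}(a), the map $\Lambda'\mapsto h(\cdot,\Lambda')\in L^2(\bw)$ is bounded and Lipschitz on this set.

Put $Y_j(\Lambda')=h(\bw_j,\Lambda')-\E_\bw h(\bw,\Lambda')$ and $\bar\Lambda=\E[\Lambda\mid X,\bw_3,\dots,\bw_N]$. By Efron--Stein,
\[
\E\|\Lambda-\bar\Lambda\|^2\le\E\|\Lambda-\Lambda^1\|^2+\E\|\Lambda-\Lambda^2\|^2\to0 .
\]
For $j=1,2$, neither $\Lambda^j$ nor $\bar\Lambda$ depends on $\bw_j$. So $Y_j(\Lambda^j)-Y_j(\bar\Lambda)\to0$ in $L^2$. Since $\E[Y_1(\bar\Lambda)Y_2(\bar\Lambda)]=0$, we get $\E[Y_1(\Lambda^1)Y_2(\Lambda^2)]\to0$. By exchangeability, $\frac1N\sum_jY_j(\Lambda^j)\to0$ in $L^2$, and \eqref{eq:lln} follows.

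To finish, substitute Step 2 and \eqref{eq:lln} into $\frac1N\sum_j\hat a_j^2$, into \eqref{eq:split}, and into the exact identities
\[
n=\sum_j\tfrac1Ng'(\bz_j^\top\hat v)\,\bz_j^\top H^{-1}\bz_j,\qquad\hat v^\top y=\frac1N\sum_j\hat a_j\,\bz_j^\top\hat v,\qquad\|\zeta\|^2=\frac1N\sum_j\hat a_j\,\zeta^\top\bw_j^\perp .
\]
The substitutions are valid by Cauchy--Schwarz, since every factor has bounded mean square by Lemma \ref{lem:spec}.
\end{proof}

\section{Proof of Theorem \ref{thm:formula}}\label{app:formula}

Every subsequence has a further subsequence along which, almost surely, the finitely many $o_P(1)$ terms used below vanish and the high-probability events eventually hold. Fix such an outcome. It suffices to identify every limit point of $\mathcal R$, so we may assume that all bounded scalars below converge. From now on $\E$ denotes $\E_\bw$.

\textbf{Step 1: Stein's identity with a defect.} For $0\le k\le m$, put $\vartheta_k=e_k^\top X^\top\hat v$. Define
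\[
\mu_0=0,\qquad\mu_k=\E[Aw_k]-p\vartheta_k\quad(1\le k\le m),\qquad\bar\mu=\sum_k\mu_ke_k .
\]
By Lemma \ref{lem:stable}, $S$ is delocalized. Let $F$ be another delocalized score. By Lemma \ref{lem:neuron}(a,c), we may pass to the limit law and integrate by parts in the Gaussian variables. This gives $\E[AF^\circ]=p\,\E[S^\circ F^\circ]+o(1)$, that is,
\begin{equation}\label{eq:stein}
\E[AF]=p\,\E[SF]+\bar\mu^\top\theta(F)+o(1).
\end{equation}
For stable $\eta$, Lemma \ref{lem:stable} shows that the following two scores are delocalized. Lemma \ref{lem:neuron}(b) gives their covariances with $S$:
\[
\begin{array}{lll}
F=\eta^\top\bw^\parallel:&\theta(F)=\Pi\eta,&\E[SF]=\eta^\top X^\top\hat v+o(1),\\[2pt]
F=\eta^\top\bw^\perp:&\theta(F)=(I-\Pi)\eta,&\E[SF]=o(1).
\end{array}
\]

\textbf{Step 2: The limiting equations.} Use \eqref{eq:stein} and \eqref{eq:MP} in the first relation of \eqref{eq:c2}, with $\eta=e_k$. In the limit,
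\begin{equation}\label{eq:e1}
p\,\vartheta=\rho\,(b-\mu).
\end{equation}
Next use \eqref{eq:stein} with $F=S$ in \eqref{eq:c1}, and note that $\hat v^\top y=\vartheta^\top b$. Together with \eqref{eq:e1}, this gives
\begin{equation}\label{eq:e2}
\kappa p=\gamma,\qquad p\,\tau^2=\kappa\,\E A^2,\qquad\text{where }\tau^2:=\E S^2-\|\vartheta\|^2/\rho .
\end{equation}
Since $p>0$, this defines a real number $\tau\ge0$.

By Lemma \ref{lem:neuron}, the vector $(e_k^\top\bw)_{0\le k\le m}$ converges in law to $\xi$. Jointly with it, $S$ converges to $\vartheta^\top\xi$ plus an independent Gaussian of variance $\E S^2-\|\vartheta\|^2$. We can thus realize the limit as
\[
S=\rho^{-1/2}\vartheta^\top U+\tau Z,\qquad\psi'(A)=S-\kappa A .
\]

\textbf{Step 3: $A$ solves the scalar program.} By the definition of $\mu$ and Gaussian integration by parts,
\[
\E[A\xi]=\mu+p\vartheta,\qquad\E[AG]=p\vartheta/\sqrt\omega,\qquad\E[AZ]=p\tau .
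\]
So \eqref{eq:e1} gives $\E[AU]=\sqrt\rho\,b$. From \eqref{eq:e2} we get $\E[AZ]=\sqrt\gamma\,\|A\|_{L^2}$ and $\kappa\|A\|_{L^2}=\sqrt\gamma\,\tau$. In particular, $A$ is feasible for \eqref{eq:program}. For any feasible $B$, convexity and Cauchy--Schwarz give
\begin{align*}
\E\psi(B)-\E\psi(A)&\ge\E[(S-\kappa A)(B-A)]\\
&=\tau\,\E[Z(B-A)]-\kappa\,\E[A(B-A)]\\
&\ge\bigl(\sqrt\gamma\,\tau-\kappa\|A\|_{L^2}\bigr)\bigl(\|B\|_{L^2}-\|A\|_{L^2}\bigr)=0 .
\end{align*}
Hence $A=A^\star_\gamma$.

\textbf{Step 4: The test error.} The second relation of \eqref{eq:c2} and \eqref{eq:stein} give
\[
\eta^\top\zeta=\eta^\top(I-\Pi)\bar\mu+o(1)
\]
for $\eta=(I-\Pi)e_k$. By linearity, the same holds for $\eta=(I-\Pi)\beta$ and $\eta=(I-\Pi)\bar\mu$. Put $V=\frac\gamma\alpha(1-\rho)\E A^2$. Then \eqref{eq:c3} and \eqref{eq:stein} give
\[
\|\zeta\|^2=\zeta^\top(I-\Pi)\bar\mu+V+o(1)=\|(I-\Pi)\bar\mu\|^2+V+o(1).
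\]
Since $\hat\beta-\beta=\zeta-(I-\Pi)\beta$, we conclude from \eqref{eq:MP} that
\[
\|\hat\beta-\beta\|^2=\|(I-\Pi)(\beta-\bar\mu)\|^2+V+o(1)\to\frac{\alpha(1-\rho)^2}{\alpha-\rho^2}\|b-\mu\|^2+V .
\]
By \eqref{eq:e1}, $(1-\rho)(b-\mu)=b-\E[A\xi]$. By \eqref{eq:omega}, $(1-\rho+\sigma^2)/\alpha=1/\omega$. Substituting into \eqref{eq:risk} and using \eqref{eq:c1} gives \eqref{eq:R}.

\textbf{Step 5: The wide limit.} The map $t\mapsto\E[g(t^\top U)U]$ is the gradient of a strongly convex function, so it is a bijection of $\R^{m+1}$. Let $t$ be the preimage of $\sqrt\rho\,b$, and put $A_0=g(t^\top U)$. Every $B$ with $\E[BU]=\sqrt\rho\,b$ satisfies $\E[\psi'(A_0)(B-A_0)]=0$. Therefore
\[
\E\psi(B)\ge\E\psi(A_0)+c\|B-A_0\|_{L^2}^2 .
\]
As $\E[A_0Z]=0$, this shows that $A^\star_0=A_0$.

With $s^2=\frac{\gamma}{1-\gamma}\E A_0^2$, the variable $A_0+sZ$ is feasible at $\gamma$ and has objective value $\E\psi(A_0)+O(\gamma)$. So $\|A^\star_\gamma-A_0\|_{L^2}=O(\sqrt\gamma)$, and $R_\gamma=R_0+O(\sqrt\gamma)$.\qed

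\section{Proofs of Theorems \ref{thm:iff} and \ref{thm:range}}\label{app:scalar}

Let $A=A^\star_0=g(t^\top U)$ and $p=\E g'(t^\top U)>0$. The constraint $\E[AU]=\sqrt\rho\,b$ reads
\[
b_k-\E[A\xi_k]=\E[AG_k]/\sqrt\omega,\qquad\text{where}\quad\E[AG_k]=\sqrt{1-\rho}\,t_kp .
\]
If $t_k=0$, then $b_k=\E[A\xi_k]=0$. Otherwise put $J_k=\sqrt\omega\,\E[A\xi_k]/\E[AG_k]$. Since $g$ is strictly increasing, $\E[A\xi_k]$ has the sign of $t_k$. So $J_k>0$, $b_k\ne0$, and
\begin{equation}\label{eq:R0}
R_0=\frac{\alpha}{\alpha-\rho^2}\sum_{k:\,b_k\ne0}\frac{b_k^2}{(1+J_k)^2}.
\end{equation}
If $\xi_k$ is Gaussian, integration by parts gives $J_k=\omega$. This always applies to $k=0$.

When $m=1$, put $\theta=\sqrt\rho\,t_1$, $s^2=t_0^2+(1-\rho)t_1^2$ and $g_s(u)=\E g(u+sZ)$. Then
\begin{equation}\label{eq:J1}
\frac{J_1}{\omega}=\frac{\E[\xi_1\,g_s(\theta\xi_1)]}{\theta\,\E g_s'(\theta\xi_1)} .
\end{equation}

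\begin{proof}[Proof of Theorem \ref{thm:range}]
The full-precision formula and the bound $Q<(1+\omega)^2$ follow from \eqref{eq:R0}.

\emph{(a)} Let $\nu$ be bounded, let $b$ be any target, and let $\psi=\psi_\lambda$. For $M>0$ set
\[
B=\sqrt\rho\sum_kb_k\,\frac{\sign(U_k)1_{|U_k|>M}}{\E\bigl[|U_k|1_{|U_k|>M}\bigr]} .
\]
The denominators are positive because $U_k$ has a Gaussian component. The variable $B$ is feasible at $\gamma=0$, and $\E|B|\le\|b\|_1/M$. Therefore
\[
\lambda\E|A|\le\E\psi_\lambda(A)\le\E\psi_\lambda(B)\le1+\tfrac12\E B^2+\lambda\|b\|_1/M .
\]
Letting $\lambda\to\infty$ and then $M\to\infty$ shows that $\E|A|\to0$. For $k\ge1$ the variable $\xi_k$ is bounded, so $\E[A\xi_k]\to0$. Hence
\begin{equation}\label{eq:l1}
\lim_{\lambda\to\infty}R_0(\nu,\psi_\lambda,b)=\frac{\alpha}{\alpha-\rho^2}\Bigl(\frac{b_0^2}{(1+\omega)^2}+\sum_{k\ge1}b_k^2\Bigr).
\end{equation}
Taking $\beta=e_1$ proves (a).

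\emph{(b)} Let $k\ge1$. By symmetry we may assume $t_k>0$. With $h=\sqrt\omega$, we have $\E[A\mid\xi_k,G_k]=\chi(h\xi_k+G_k)$ for a Lipschitz function $\chi$ with $\chi'>0$. Consider the finite positive measure $\pi(du)=\chi'(u)e^{-u^2/2}\,du/\sqrt{2\pi}$. For one-bit weights,
\begin{align*}
\E[A\xi_k]&=\frac12\int_{-h}^h\E\chi'(r+Z)\,dr=\int_0^he^{-r^2/2}\int\cosh(ru)\,\pi(du)\,dr,\\
\E[AG_k]&=\E\chi'(h\xi_k+Z)=e^{-h^2/2}\int\cosh(hu)\,\pi(du).
\end{align*}
For $0\le r<h$ and $u\ne0$ we have $\cosh(ru)<\cosh(hu)$. Thus $J_k<\Omega$. Also $J_0=\omega<\Omega$, so \eqref{eq:R0} gives the strict lower bound on $Q$.

Now fix $\beta=e_1$, so that $t_0=0$ and $t_1>0$. Multiplying $\psi$ by a positive constant does not change $A$. So we may restrict to admissible $g$ with $t_1=1$, that is, with $\E[g(U_1)U_1]=\sqrt\rho$. Take $g(u)$ proportional to $\tanh(u/\varepsilon)+\varepsilon u$. As $\varepsilon\to0$, the ratio $\int\cosh(hu)\,\pi(du)/\pi(\R)$ tends to $1$, so $J_1\to\Omega$. Together with (a), this shows that both endpoints are approached.

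The normalized functions $g$ form a convex set, and $\E[g(U_1)\xi_1]$ is linear on it. Hence every intermediate value of $Q$ is attained.

\emph{(c)} For one-bit weights, \eqref{eq:J1} becomes $J_1/\omega=g_s(\theta)/(\theta g_s'(\theta))$. Suppose that $\psi''$ is non-increasing on $[0,\infty)$ and not constant. Then $g'$ is a constant plus a nonzero positive mixture of the functions $1_{|u|>r}$ with $r>0$. So $g_s'$ is strictly increasing on $[0,\infty)$. Since $g_s(0)=0$, we get $J_1<\omega$ and $Q>1$. The other case follows by reversing the signs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
If $\psi$ is quadratic, the minimizer of \eqref{eq:program} is
\[
\sqrt\rho\,b^\top U+\sqrt{\gamma\rho/(1-\gamma)}\,\|b\|\,Z ,
\]
so $R_\gamma$ does not depend on $\nu$. If the target is diffuse, we may take $m=0$, and $\nu$ does not enter \eqref{eq:program}. This proves both ``if'' statements. For the converses, by continuity at $\gamma=0$, it suffices to separate the two values of $R_0$. For part (b) this is done by \eqref{eq:l1}.

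For part (a), suppose that $R_0(\nu,\psi,b)=R_0(\cN,\psi,b)$ for all targets with $m=1$. Every nonzero $t\in\R^2$ arises from some target. So \eqref{eq:R0} and \eqref{eq:J1} give
\[
\E[\xi_1\,g_s(\theta\xi_1)]=\theta\,\E g_s'(\theta\xi_1)\qquad\text{for all }s>0\text{ and }|\theta|\le s\sqrt\omega .
\]
The normal law is determined by its moments. Hence there is an even $r\ge4$ with $\E\xi_1^r\ne(r-1)\E\xi_1^{r-2}$. All derivatives of $g_s$ are bounded, so we may differentiate the identity $r-1$ times at $\theta=0$. We obtain
\[
g_s^{(r-1)}(0)\,\bigl(\E\xi_1^r-(r-1)\E\xi_1^{r-2}\bigr)=0,
\]
and thus $g_s^{(r-1)}(0)=0$ for all $s>0$.

Put $\ell(x)=g'_{\sqrt x}(0)=\E g'(\sqrt xZ)$ for $x>0$. The heat equation gives $\ell^{(j)}(x)=2^{-j}g^{(2j+1)}_{\sqrt x}(0)$, so $\ell$ is a polynomial. It is bounded, and therefore constant. It follows that $g_s^{(2j+1)}(0)=0$ for all $j\ge1$. The function $g_s$ is odd and entire, so it is linear. Letting $s\to0$ shows that $g$ is linear, which means that $\psi$ is quadratic.
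\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:total}]
By Theorem \ref{thm:range}, the wide full-precision error is $\frac{\alpha}{\alpha-\rho^2}(1+\omega)^{-2}$. As $\lambda\to\infty$, the wide quantized error tends to $\frac{\alpha}{\alpha-\rho^2}>1$.

If $\sigma>0$, the first number tends to zero as $\alpha\to\infty$. If $\sigma=0$, the two numbers are $1-\alpha$ and $1/(1-\alpha)$, and we let $\alpha\to1$. Choose $\alpha$ accordingly, then $\lambda$ large, and finally $\gamma$ small, and apply Theorem \ref{thm:formula}.
\end{proof}

\end{document}
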